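# Statistical linear estimation below the noise level: an application to reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the defect of an $m\times d$ linear system, possibly singular and inconsistent, can be minimized from $n$ independent noisy copies of its coefficients. The known conditioning-free bounds scale with the operator-norm error of the averaged coefficients. We show that the system can be solved far more accurately than this. An iteration of gradient temporal-difference type satisfies an oracle inequality with leading constant one, in which the larger of the row and column variances is replaced by their geometric mean plus a local term. Under a single second-moment condition, the minimax excess defect is of order $(md)^{1/4}/\sqrt n$, whereas every estimator that sees only the averaged coefficients incurs $\sqrt{(m+d)/n}$. As an application, we determine the minimax rate for the off-policy projected Bellman error with $d$ bounded features. When the feature covariance is known, accuracy $\varepsilon$ costs $\sqrt d/\varepsilon^2+\min(d/\varepsilon^2,1/\varepsilon^4)$ transitions, which can be far fewer than $d$. When it is unknown, its smallest eigenvalue $\tau$ enters, after a burn-in, only through an additive term $1/(n\tau)$, and this term is unavoidable.

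## 1. Introduction

Consider a matrix $A\in\mathbb R^{m\times d}$, a vector $b\in\mathbb R^m$, and the defect
$$\mathcal L(\theta)\doteq\|A\theta-b\|,\qquad \theta\in\mathbb R^d .$$
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. We observe independent, identically distributed pairs $(A_t,b_t)$ with mean $(A,b)$, and we want to make $\mathcal L$ small. A known weight matrix $M$ is accommodated by multiplying the data by $M^{1/2}$.

Pires and Szepesvári (2012) called this a *statistical linear inverse problem* and used it to analyze least-squares temporal-difference learning (LSTD). Let $\hat A,\hat b$ be the sample averages. They showed that if $\|\hat A-A\|\le\lambda$, then any minimizer $\hat\theta$ of $\|\hat A\theta-\hat b\|+\lambda\|\theta\|$ satisfies
$$\mathcal L(\hat\theta)\le\inf_\theta\{\mathcal L(\theta)+2\lambda\|\theta\|\}+2\|\hat b-b\|.\tag{1}$$
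No condition number appears, and the system need not have a solution. Both properties matter in off-policy learning.

Inequality (1) says that a system can be solved as accurately as its coefficients are known, and its authors take this as the definition of a fast rate. They leave open what the right dependence on the dimension is, and they regard the smallest eigenvalue in their reinforcement learning bounds as undesirable. We answer both questions by showing that the coefficient error is the wrong benchmark.

### 1.1. Goals

Our first goal is an oracle inequality that keeps the leading constant one and the freedom from conditioning, but has a remainder of smaller order than $\|\hat A-A\|$.

Our second goal is to prove that this remainder is optimal. We measure an estimator by
$$\mathcal R(\hat\theta)\doteq\mathbb E\big[1\wedge(\mathcal L(\hat\theta)-L^*)_+\big],\qquad L^*\doteq\min_{\|\theta\|\le1}\mathcal L(\theta).$$
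The estimator is not confined to the unit ball, so our lower bounds cover estimators of any magnitude. We write $\wedge,\vee$ for minimum and maximum. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c$ denotes a small universal constant.

Section 2 recalls the value estimation problem. Section 3 presents the estimator and the general results. Section 4 applies them to value estimation and discusses earlier work, and Section 5 concludes. All proofs are in the appendix.

## 2. Off-policy value estimation

Fix a Markov reward process with discount factor $0<\gamma<1$ and a feature map $\phi$ into the unit ball of $\mathbb R^d$. In the off-policy problem, states $X_t$ are drawn from an arbitrary distribution, and the process supplies a reward $R_t\in[-1,1]$ and a next state $X_t'$. We assume that these transitions are i.i.d., and we observe the triples $(\phi_t,\phi_t',R_t)=(\phi(X_t),\phi(X_t'),R_t)$. Put
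$$A=\mathbb E[\phi_t(\phi_t-\gamma\phi_t')^\top],\qquad b=\mathbb E[\phi_tR_t],\qquad C=\mathbb E[\phi_t\phi_t^\top],$$
and suppose that $C$ is invertible. The *projected Bellman error* of the value function $\phi^\top\theta$ is the weighted defect
$$\mathcal L(\theta)=\|C^{-1/2}(A\theta-b)\|.\tag{2}$$
Off-policy, $A$ may be singular and $A\theta=b$ may have no solution. If $C$ is known, (2) is an instance of our problem with $M=C^{-1}$. The coefficient error can then be of order $\sqrt{d/n}$, so (1) is uninformative when $n<d$.

## 3. Results

Write $B_t=[A_t,b_t]\in\mathbb R^{m\times(d+1)}$ and assume that its entries have finite second moments. Define the uncentered row and column variances
$$v_{\rm row}\doteq\|\mathbb E B_tB_t^\top\|,\qquad v_{\rm col}\doteq\|\mathbb E B_t^\top B_t\|.$$
The coefficient error is governed by the larger of the two:
$$n\,\mathbb E\|[\hat A,\hat b]-[A,b]\|^2\ge (v_{\rm row}\vee v_{\rm col})-\|[A,b]\|^2 .$$

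For $\varrho>0$, the matrices
$$\Pi_L\doteq AA^\top(AA^\top+\varrho^2I)^{-1},\qquad \Pi_R\doteq A^\top A(A^\top A+\varrho^2I)^{-1}$$
are soft projections onto the singular directions of $A$ whose singular values exceed $\varrho$. The variance in these directions is
$$v_{\rm loc}(\varrho)\doteq\|\mathbb E B_t^\top\Pi_LB_t\|\vee\|\mathbb E A_t\Pi_RA_t^\top\|.$$

**Assumption 3.1.** *A number $\varrho>0$ is known such that*
$$5\sqrt{v_{\rm row}v_{\rm col}}+v_{\rm loc}(\varrho)\le n\varrho^2 .$$

The choice $\varrho^2=6(v_{\rm row}\vee v_{\rm col})/n$ is always valid. In our applications a much smaller choice is valid, and it depends only on $m,d,n$.

### 3.1. A fixed regularization parameter

Given $\lambda>0$, set $t_0=10n\varrho^2/\lambda^2$, $\theta_0=0\in\mathbb R^d$ and $u_0=0\in\mathbb R^m$. For $t=1,\dots,n$, compute
$$\theta_t=\frac{1}{\lambda(t+t_0)}\sum_{s=1}^tA_s^\top u_{s-1},\qquad u_t=\frac1{\lambda(t+t_0)}\sum_{s=1}^t(b_s-A_s\theta_{s-1}).\tag{3}$$
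Write $z_t=(\theta_t,u_t)$, and return $\hat\theta_\lambda=\frac1n\sum_{t=0}^{n-1}\theta_t$. This is a regularized form of the GTD algorithm of Sutton et al. (2008), written as dual averaging (Nesterov, 2009). It makes one pass through the data and uses no projection.

Define
$$D_\lambda\doteq1+\min_\theta\{\mathcal L^2(\theta)/\lambda^2+\|\theta\|^2\}.$$

**Lemma 3.2.** *Let Assumption 3.1 hold and let $2\varrho\le\lambda\le2\sqrt n\varrho$.*

*(a) There is a random variable $Y_\lambda\ge0$ with $\mathbb EY_\lambda\lesssim\varrho^2D_\lambda$ such that, for all $\theta$,*
$$\mathcal L^2(\hat\theta_\lambda)+\tfrac12\|A(\hat\theta_\lambda-\theta)\|^2\le\mathcal L^2(\theta)+\lambda^2\|\theta\|^2+Y_\lambda .$$

*(b) If $z_n,z_n'$ are the last iterates of two independent runs, then $\hat D_\lambda\doteq1+z_n^\top z_n'$ satisfies*
$$\mathbb E(\hat D_\lambda-D_\lambda)^2\lesssim(\varrho/\lambda)^2D_\lambda^2 .$$

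Here is why the geometric mean appears. In (3), each observation multiplies only quantities computed from earlier observations, so no noise term is ever multiplied by itself. Noise passes from $\theta_t$ to $u_t$ with gain $v_{\rm col}/(n\lambda^2)$, and back with gain $v_{\rm row}/(n\lambda^2)$. Stability requires only the *product* of the gains to be small. One of the two iterates may become very large, but it does so in directions that $A$ barely sees.

### 3.2. Choosing the regularization parameter

The right choice is the solution of $\lambda^2\approx\varrho^2D_\lambda$. We locate it using three independent batches of $n$ observations. Let $K$ be the least positive integer with $4^K\ge n$, and let $\lambda_k=2^k\varrho$. From the first two batches compute
$$\hat k\doteq\max\{1\le k\le K:\hat D_{\lambda_k}>4^k\},$$
with $\hat k=1$ if the set is empty. The estimator $\hat\theta$ is the output of (3) on the third batch with $\lambda=\lambda_{\hat k}$.

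**Theorem 3.3.** *Let Assumption 3.1 hold. There is a random variable $\zeta\ge1$ with $\mathbb E\zeta\lesssim1$ such that, for all $\theta\in\mathbb R^d$,*
$$\mathcal L^2(\hat\theta)+\tfrac12\|A(\hat\theta-\theta)\|^2\le\big(\mathcal L(\theta)+\zeta\varrho(1+\|\theta\|^2)\big)^2.\tag{4}$$
*In particular, $\mathcal L(\hat\theta)\le\inf_\theta\{\mathcal L(\theta)+\zeta\varrho(1+\|\theta\|^2)\}$, and $\mathcal R(\hat\theta)\lesssim\varrho$.*

To compete with a ball of radius $r\ge1$, run the procedure on $(A_t,b_t/r)$ and multiply its output by $r$. Assumption 3.1 is preserved, and the remainder becomes $\zeta\varrho(r+\|\theta\|^2/r)$. This is at most $2\zeta\varrho r$ on the ball.

### 3.3. Optimality

In the remaining theorems, $n$ is the total sample size. Dividing the sample into three or four batches changes only constants.

Let $\mathcal G_{m,d}$ be the set of laws of $B_t$ such that $\mathbb E(w^\top B_tw')^2\le1$ for all unit vectors $w,w'$. The entries may be heavy-tailed and may depend on each other in any way.

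**Theorem 3.4.** *For all $m,d,n\ge1$,*
$$\inf_{\hat\theta}\sup_{\mathcal G_{m,d}}\mathcal R(\hat\theta)\asymp1\wedge\frac{(md)^{1/4}}{\sqrt n}.\tag{5}$$
*The upper bound is attained by the estimator of Theorem 3.3. The lower bound holds already for consistent systems with Gaussian noise of known variance.*

*In contrast, every estimator that depends on the data only through $(\hat A,\hat b)$ satisfies*
$$\sup_{\mathcal G_{m,d}}\mathcal R(\hat\theta)\gtrsim1\wedge\sqrt{\frac{m+d}{n}}.\tag{6}$$

Thus the sample complexity is $\sqrt{md}/\varepsilon^2$, and averaging the observations first raises it to at least order $(m+d)/\varepsilon^2$. When the noise law is unknown, no choice of penalty or tuning rule repairs this loss. The gain holds for both overdetermined and underdetermined systems.

## 4. Off-policy value estimation: results

The system of Section 2 is square, but its noise is unbalanced. After weighting by $C^{-1/2}$, the row variance is bounded, while the column variance can be of order $d$. Theorem 3.3 exploits this through the following lemma.

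**Lemma 4.1.** *Suppose that $B_t=\psi_t\chi_t^\top$, where $\psi_t\in\mathbb R^m$, $\mathbb E\psi_t\psi_t^\top\preceq2I$ and $\|\chi_t\|^2\le5$. Then Assumption 3.1 holds with*
$$n\varrho^2=60\sqrt m+10(d\wedge\sqrt n).$$

In the next two theorems, $\mathcal R$ and $L^*$ refer to the projected Bellman error (2). The constants in the lower bounds may depend on $\gamma$, while those in the upper bounds are universal.

**Theorem 4.2.** *If the estimator is given $C$, then, over all the problems of Section 2,*
$$\inf_{\hat\theta}\sup\mathcal R(\hat\theta)\asymp1\wedge\left\{\frac{d^{1/4}}{\sqrt n}+\Big(\sqrt{\frac dn}\wedge n^{-1/4}\Big)\right\}.$$

The rate has four regimes:

| Number of features | $d\le\sqrt n$ | $\sqrt n\le d\le n$ | $n\le d\le n^2$ | $d\ge n^2$ |
|---|---|---|---|---|
| Minimax excess error | $\sqrt{d/n}$ | $n^{-1/4}$ | $d^{1/4}/\sqrt n$ | $1$ |

The projected Bellman error can therefore be minimized consistently if and only if $d=o(n^2)$. This needs no sparsity, realizability, solvability or eigenvalue condition.

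Lemma 4.1 also covers the unprojected Bellman error. Suppose that there are $S$ states, sampled from a known distribution $\mu$, and take $\psi_t=e_{X_t}/\sqrt{\mu(X_t)}$. Then order $\sqrt S/\varepsilon^2+(d/\varepsilon^2\wedge1/\varepsilon^4)$ transitions suffice, with only one successor drawn per sampled state.

When $C$ is unknown, we estimate it by the empirical second moment $\hat C$ of a fourth batch and use the weight $\hat C^{-1}$. We output $0$ if $\hat C$ is singular.

**Theorem 4.3.** *Consider the problems of Section 2 with $C\succeq\tau I$. The estimator just described, which uses neither $C$ nor $\tau$, satisfies*
$$\mathcal R(\hat\theta)\lesssim\Big(\sqrt{\frac dn}\wedge n^{-1/4}\Big)+\frac{L^*}{n\tau}+d\,e^{-cn\tau}.$$
*If $d\ge2$ and $\tau\le\gamma^2/(16d)$, then every estimator that is not given $C$ satisfies*
$$\sup\mathcal R(\hat\theta)\gtrsim\Big(\sqrt{\frac dn}\wedge n^{-1/4}\Big)+\Big(1\wedge\frac1{n\tau}\Big).$$

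The restriction on $\tau$ is mild, because $\tau\le1/d$ always holds. Since $L^*\le\mathcal L(0)\le1$, the bounds match once $n\tau$ exceeds a constant multiple of $\ln d$. For $n\tau\le1$ the minimax risk is of constant order. After the burn-in, the eigenvalue matters only at second order, and it matters polynomially only when $L^*>0$.

### 4.1. Related work

The closest work is that of Pires and Szepesvári (2012). With $C$ known, their inequality gives $\sqrt{d/n}$, which Theorem 4.2 shows to be optimal only for $d\lesssim\sqrt n$. With $C$ unknown and $M=I$, their remainder carries a factor $\tau^{-1/2}$ and their leading constant exceeds one. With $M=\hat C^{-1}$, their argument leaves an excess of order $L^*/\sqrt{n\tau}$, up to a logarithm, where ours is $L^*/(n\tau)$. Their results cover arbitrary penalty norms and dependent data, which ours do not.

Earlier, Antos et al. (2008) obtained an off-policy rate $n^{-1/4}$ with a factor polynomial in $d$. Lazaric et al. (2010) obtained $\sqrt{d\log d/(n\tau)}$ on-policy. Liu et al. (2015) analyzed projected GTD as a saddle-point method and obtained eigenvalue-dependent rates of order $n^{-1/4}$ for the defect. Perdomo et al. (2023) and Amortila et al. (2026) bound the value error of LSTD under realizability and invertibility. The latter also remove the smallest singular value of $A$ by minimizing the empirical defect, while retaining a dependence on $1/\tau$.

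The benefit of discarding products of an observation with itself is well known elsewhere. It underlies jackknife instrumental variables (Angrist et al., 1999), the $\sqrt m$ threshold for many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022), and the estimation of explained variance from $\sqrt d$ samples (Kong and Valiant, 2018). The scale $(md)^{1/4}$ is also the threshold for recovering the singular subspaces on the short side of a noisy matrix (Cai and Zhang, 2018). These results concern scalar quantities, or require a lower bound on the signal strength. We know of no earlier oracle inequality at this scale for arbitrary systems.

Several ingredients of the proofs are borrowed. The geometric-mean inequality (8) is the interpolation inequality for Pisier's (1996) operator Hilbert space. The second-order effect of a perturbed weight matrix parallels the analysis of sketched least squares by Sarlós (2006). The lower bound $\sqrt{d/n}\wedge n^{-1/4}$ is the usual one for bounded linear regression (see Shamir, 2015). The mixture calculation in Appendix E follows Paninski (2008).

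## 5. Conclusion and future work

A noisy linear system can be solved more accurately than its coefficients can be estimated. The iteration (3) achieves this from second moments alone, and it is minimax optimal both for general systems and for the off-policy projected Bellman error. Incremental methods are usually viewed as cheaper but less data-efficient substitutes for least squares. Theorem 3.4 gives a setting where they are polynomially more data-efficient.

**Other norms.** Our analysis is Euclidean. It would be useful to find the analogue of Assumption 3.1 for the $\ell^1$-norm.

**Tails and dependence.** Theorem 3.3 gives $\zeta\lesssim1/\delta$ with probability $1-\delta$. We have not proved exponential tails, nor treated a single Markov trajectory.

**The burn-in.** The bounds of Theorem 4.3 do not match in the window $1\ll n\tau\lesssim\ln d$.

## Appendix

### A. Proof of Lemma 3.2

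Put $N=n\varrho^2$ and $g=\sqrt{v_{\rm row}v_{\rm col}}$. If $g=0$, all the data vanish and there is nothing to prove, so assume $g>0$. By Jensen's inequality,
$$\|[A,b]\|^2\le v_{\rm row}\wedge v_{\rm col}\le N.$$
Define
$$H_t=\begin{pmatrix}0&A_t^\top\\-A_t&0\end{pmatrix},\qquad h_t=\begin{pmatrix}0\\b_t\end{pmatrix},$$
and let $H,h$ be their means. The matrix $H$ is skew-symmetric.

**A norm adapted to the noise.** Let
$$\alpha=1\wedge\sqrt{v_{\rm row}/v_{\rm col}},\qquad \beta=1\wedge\sqrt{v_{\rm col}/v_{\rm row}}.$$
At least one of them equals $1$, and $\alpha v_{\rm col}=\beta g$, $\beta v_{\rm row}=\alpha g$. Set
$$P_\theta=\Pi_R+\beta(I-\Pi_R),\qquad P_u=\Pi_L+\alpha(I-\Pi_L),\qquad P=\operatorname{diag}(P_\theta,P_u)\preceq I.$$
For a random vector $z\in\mathbb R^{d+m}$, define
$$|z|_P^2=\mathbb E\,z^\top Pz,\qquad |z|_F^2=\|\mathbb E\,zz^\top\|_F,\qquad [\![z]\!]=|z|_P\vee|z|_F,$$
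where $\|\cdot\|_F$ is the Frobenius norm. We use $|\cdot|_F$ in other dimensions as well.

The quantity $[\![z]\!]^2$ is the supremum of $\mathbb E\,z^\top Qz$ over $Q=P$ and all $Q\succeq0$ with $\|Q\|_F\le1$. Hence $[\![\cdot]\!]$ is a norm, and so is $|\cdot|_F$. For deterministic $z$ we have $[\![z]\!]=\|z\|$. For deterministic $w$ we have $\mathbb E(w^\top z)^2\le\|w\|^2[\![z]\!]^2$.

We need three further properties.

- **(N1)** If $\mathbb E\,zy^\top=0$, then $[\![y]\!]^2\le[\![z+y]\!]^2\le[\![z]\!]^2+[\![y]\!]^2$.
- **(N2)** If $z$ is independent of $B_t$ and $s\in\{0,1\}$, then $[\![H_tz+sh_t]\!]^2\le N([\![z]\!]^2+s)$.
- **(N3)** For $\eta\ge0$, $[\![(I+\eta H)z]\!]^2\le(1+\eta\varrho+\eta^2N)[\![z]\!]^2$.

Property (N1) follows at once from the representation as a supremum.

*Proof of (N2).* We first show that
$$\|\mathbb EB_t^\top P_uB_t\|\le\beta N,\qquad\|\mathbb EA_tP_\theta A_t^\top\|\le\alpha N.\tag{7}$$
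If $\beta=1$, then $P_u\preceq\Pi_L+\alpha I$ bounds the first norm by $v_{\rm loc}(\varrho)+g\le N$. If $\beta<1$, then $P_u\preceq I$ bounds it by $v_{\rm col}=\beta g\le\beta N$. The second inequality follows in the same way from the cases $\alpha=1$ and $\alpha<1$.

For $z=(\theta,u)$ we have $H_tz+sh_t=(A_t^\top u,\ sb_t-A_t\theta)$. Since $P_u\succeq\alpha I$ and $P_\theta\succeq\beta I$, (7) gives
$$|H_tz+sh_t|_P^2\le N\,\mathbb E\big[\alpha\|u\|^2+\beta(\|\theta\|^2+s)\big]\le N(|z|_P^2+s).$$

Next, let $G$ be any of $A_t,A_t^\top,b_t$. For symmetric deterministic matrices $Q,X$, the Cauchy–Schwarz inequality gives
$$\mathbb E\operatorname{tr}(QGXG^\top)\le\big(\mathbb E\|QG\|_F^2\ \mathbb E\|GX\|_F^2\big)^{1/2}\le g\|Q\|_F\|X\|_F.\tag{8}$$
Thus $|Gy|_F\le\sqrt g\,|y|_F$ whenever $y$ is independent of $G$. By the triangle inequality,
$$|H_tz+sh_t|_F^2\le g(2|z|_F+s)^2\le5g(|z|_F^2+s).$$
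Since $5g\le N$, this proves (N2).

*Proof of (N3).* Skew-symmetry gives $\|I+\eta H\|^2=1+\eta^2\|A\|^2$, which settles the bound for $|\cdot|_F$. For $|\cdot|_P$, the identity $\Pi_LA=A\Pi_R$ gives
$$z^\top PHz=u^\top(AP_\theta-P_uA)\theta=(\beta-\alpha)\,u^\top A(I-\Pi_R)\theta.$$
Every singular value $a$ of $A$ satisfies
$$\frac{a\varrho^2}{a^2+\varrho^2}\le\varrho\sqrt{\frac{a^2}{a^2+\varrho^2}}.$$
Therefore
$$|z^\top PHz|\le\varrho\min\big\{\|\Pi_L^{1/2}u\|\,\|\theta\|,\ \|u\|\,\|\Pi_R^{1/2}\theta\|\big\}\le\tfrac\varrho2\,z^\top Pz.$$
The last step uses that $P_u\succeq\Pi_L$, that $P_\theta\succeq\Pi_R$, and that one of $P_u,P_\theta$ is the identity. Finally, $|Hz|_P^2\le N|z|_P^2$ by Jensen's inequality and (7). Expanding $|z+\eta Hz|_P^2$ proves (N3).

**The iterates.** Define
$$\theta^\lambda=(A^\top A+\lambda^2I)^{-1}A^\top b,\qquad z^\lambda=\big(\theta^\lambda,\ (b-A\theta^\lambda)/\lambda\big).$$
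Then $\lambda z^\lambda=Hz^\lambda+h$ and $D\doteq D_\lambda=1+\|z^\lambda\|^2$. Let $e_t=z_t-z^\lambda$ and $T=t+t_0$. The iteration (3) becomes
$$Te_t=(T-1)e_{t-1}+\lambda^{-1}(He_{t-1}+\xi_t),\qquad \xi_t=(H_t-H)z_{t-1}+h_t-h.\tag{9}$$
The $\xi_t$ are martingale differences. We claim that
$$[\![e_t]\!]^2\le\frac{t_0D}{t+t_0}.\tag{10}$$

This holds for $t=0$. If it holds for $t-1$, then $[\![e_{t-1}]\!]^2\le D$, so (N1) and (N2) give
$$[\![\xi_t]\!]^2\le N([\![z_{t-1}]\!]^2+1)\le4ND.$$
Apply (N1) to (9), and then (N3) with $\eta=1/(\lambda(T-1))$:
$$\begin{aligned}T^2[\![e_t]\!]^2&\le\Big((T-1)^2+(T-1)\frac\varrho\lambda+\frac N{\lambda^2}\Big)[\![e_{t-1}]\!]^2+\frac{4ND}{\lambda^2}\\&\le(T-1)t_0D+\frac{t_0D}2+\frac{5ND}{\lambda^2}=Tt_0D.\end{aligned}$$
This proves (10).

**The average.** The range of $\lambda$ ensures that $1\le t_0\le5n/2$. With $\bar e=\frac1n\sum_{t<n}e_t$, inequality (10) and the triangle inequality give
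$$[\![e_n]\!]^2\le10\varrho^2D/\lambda^2,\qquad[\![\bar e]\!]^2\le4t_0D/n=40\varrho^2D/\lambda^2.\tag{11}$$
Summing (9) over $t$ gives
$$nH\bar e=\lambda\big((n+t_0)e_n-t_0e_0\big)-\sum_{t=1}^n\xi_t.$$
By (10) and (N1),
$$[\![H\bar e]\!]\le\frac\lambda n\Big(\sqrt{t_0(n+t_0)}+t_0\Big)\sqrt D+2\sqrt{ND/n}\lesssim\varrho\sqrt D.$$

Let $f=\hat\theta_\lambda-\theta^\lambda$, which is the first block of $\bar e$. The second block of $H\bar e$ is $-Af$. Since $A^\top A=A^\top\Pi_LA+\varrho^2\Pi_R$, we obtain
$$\mathbb E\|Af\|^2\le|H\bar e|_P^2+\varrho^2|\bar e|_P^2\lesssim\varrho^2D.\tag{12}$$

**Part (a).** Let $F=\mathcal L^2(\theta^\lambda)+\lambda^2\|\theta^\lambda\|^2$, and let $w$ be a unit vector with $\theta^\lambda=\|\theta^\lambda\|w$. The normal equation $A^\top(A\theta^\lambda-b)=-\lambda^2\theta^\lambda$ gives
$$\mathcal L^2(\hat\theta_\lambda)=\mathcal L^2(\theta^\lambda)-2\lambda^2f^\top\theta^\lambda+\|Af\|^2\le F+\lambda^2(w^\top f)^2+\|Af\|^2.$$
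It also gives, for every $\theta$,
$$F+\|A(\theta-\theta^\lambda)\|^2\le\mathcal L^2(\theta)+\lambda^2\|\theta\|^2.$$
Moreover, $\frac12\|A(\hat\theta_\lambda-\theta)\|^2\le\|Af\|^2+\|A(\theta-\theta^\lambda)\|^2$. Adding the three inequalities proves the claim with
$$Y_\lambda=\lambda^2(w^\top f)^2+2\|Af\|^2.$$
Its mean is bounded by (11) and (12).

**Part (b).** We have $\hat D_\lambda-D=(e_n+e_n')^\top z^\lambda+e_n^\top e_n'$. By independence, $\mathbb E(e_n^\top e_n')^2=|e_n|_F^4$. Hence
$$\big(\mathbb E(\hat D_\lambda-D)^2\big)^{1/2}\le2\sqrt D\,[\![e_n]\!]+[\![e_n]\!]^2\lesssim(\varrho/\lambda)D.\qquad\square$$

### B. Proof of Theorem 3.3

Write $D_k,\hat D_k,Y_k$ for the quantities at $\lambda_k$. By definition, $D_k$ is nonincreasing in $k$ and $4^kD_k$ is nondecreasing. Let $j$ be the largest $k\in\{1,\dots,K\}$ with $D_k\ge2\cdot4^k$, and let $j=0$ if there is none. Put $q=4^j$.

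Since $D_K\le1+\|b\|^2/(n\varrho^2)\le2$, we have $j<K$. Therefore $D_k\le8q$ for all $k>j$.

*The selected parameter is not too large.* For $k>j$, Lemma 3.2(b) gives $\mathbb E\hat D_k^2\lesssim q^2$, so $\mathbb P(\hat D_k>4^k)\lesssim q^2/16^k$. Hence
$$\mathbb E4^{\hat k}\lesssim q+\sum_{k>j}q^2/4^k\lesssim q.$$

*It is not too small.* If $\hat k\ge j$, then $D_{\hat k}\le4D_{j+1}\le32q$. If $\hat k<j$, then $\hat D_j\le q\le D_j/2$, an event of probability $\lesssim1/q$ by Lemma 3.2(b). In all cases $D_{\hat k}\le D_1\le qD_{j+1}\le8q^2$. Thus $\mathbb ED_{\hat k}\lesssim q$. The third batch is independent of $\hat k$, so $\mathbb EY_{\hat k}\lesssim\varrho^2q$.

It follows that
$$\zeta\doteq1\vee\frac{4^{\hat k}+Y_{\hat k}/\varrho^2}{q}$$
satisfies $\mathbb E\zeta\lesssim1$.

Now fix $\theta$ and put $\Delta=\varrho(1+\|\theta\|^2)$. If $j\ge1$, then
$$2q\le D_j\le1+\|\theta\|^2+\frac{\mathcal L^2(\theta)}{q\varrho^2},$$
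which implies $q\varrho\le\Delta\vee\mathcal L(\theta)$. This last inequality is trivial if $j=0$. Consequently,
$$\mathcal L^2(\theta)+\lambda_{\hat k}^2\|\theta\|^2+Y_{\hat k}\le\mathcal L^2(\theta)+\zeta q\varrho\Delta\le(\mathcal L(\theta)+\zeta\Delta)^2.$$
Lemma 3.2(a) now gives (4). $\square$

### C. Proof of Theorem 3.4

**Upper bound.** On $\mathcal G_{m,d}$ we have $v_{\rm row}\le d+1$ and $v_{\rm col}\le m$. Expanding $\Pi_L$ and $\Pi_R$ in their eigenvectors gives $v_{\rm loc}\le\operatorname{rank}A\le\sqrt{md}$. So Assumption 3.1 holds with $n\varrho^2=9\sqrt{md}$.

**Two tools for the lower bound.** We use Assouad's argument in the following form.

> **(A)** Let $x$ be uniform on $\{\pm k^{-1/2}\}^k$. Suppose that flipping any one sign changes the law of the data by at most $1/5$ in total variation. Then every statistic $\hat x$ satisfies $\mathbb P(\|\hat x-x\|\ge1/2)\ge1/5$.

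Indeed, each sign is misestimated with probability at least $2/5$. So at least a quarter of the signs are misestimated with probability at least $1/5$.

Let $\ell=m\vee d$ and $k=\lceil(m\wedge d)/2\rceil$, and let $Z$ be an $\ell\times k$ standard Gaussian matrix. Let $\mathcal E$ be the event that all its singular values lie in $[c_0\sqrt\ell,\sqrt\ell/c_0]$. For a universal $c_0\in(0,1)$ we have $\mathbb P(\mathcal E)\ge0.99$. For large $\ell$, this holds because the singular values lie within $\sqrt k+t$ of $\sqrt\ell$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2010, Corollary 5.35). In the finitely many other cases, it holds because $Z$ has full rank almost surely.

**Lower bound in (5).** Draw $x$ as in (A), independently of $Z$. For a small constant $c_1$, put
$$s^2=\frac1{4n},\qquad\kappa=c_1\Big(\sqrt{\frac k\ell}\wedge\frac n\ell\Big),\qquad\mu=s\sqrt{\kappa\ell}\asymp1\wedge\frac{(md)^{1/4}}{\sqrt n}.$$
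Unused rows and columns are set to zero. Each noisy entry of $B_t$ receives independent $N(0,1/4)$ noise, so its average has noise variance $s^2$. The deviations from the averages are independent of everything else, and we treat them as randomization.

*Case $m\ge d$.* Let $A=s\sqrt\kappa Z$ and $b=Ax$, with all entries noisy. Given $x$, the $\ell$ rows of $[\hat A,\hat b]/s$ are independent $N(0,I+\kappa\Sigma_x)$ vectors, where $\Sigma_x=[I,x]^\top[I,x]$. We have $L^*=0$. On $\mathcal E$,
$$\mathcal L(\hat\theta)\ge c_0\mu\|\hat x-x\|,$$
where $\hat x$ consists of the first $k$ coordinates of $\hat\theta$.

*Case $m<d$.* Define $\Sigma_x$ by
$$\Sigma_x^{-1}=I+\tfrac14(e_1x^\top+xe_1^\top),$$
where $e_1$ is the first basis vector. The eigenvalues of $\Sigma_x^{-1}$ lie in $[1/2,3/2]$. Let $A=s\sqrt\kappa\,\Sigma_x^{1/2}Z^\top$ be noisy, and let $b=(c_0\mu/2)e_1$ be noiseless. Given $x$, the $\ell$ columns of $\hat A/s$ are independent $N(0,I+\kappa\Sigma_x)$ vectors. On $\mathcal E$, the smallest singular value of $A$ exceeds $\|b\|$, so $L^*=0$.

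Given $x$ and the data, $A$ is Gaussian with mean $T_x\hat A$, where
$$T_x=(I+\kappa^{-1}\Sigma_x^{-1})^{-1}\succeq(2\kappa/5)I.$$
By the symmetry of this conditional law, with conditional probability at least $1/2$,
$$\mathcal L(\hat\theta)\ge\|T_x\hat A\hat\theta-b\|\ge\frac{2\kappa}5\|\hat A\hat\theta-T_x^{-1}b\|.$$
Moreover,
$$T_x^{-1}b=(1+\kappa^{-1})b+\frac{c_0\mu}{8\kappa}(I+e_1e_1^\top)x.$$
Let $\hat x$ be the preimage of $\hat A\hat\theta$ under this affine function of $x$. With conditional probability at least $1/2$, we then have $\mathcal L(\hat\theta)\ge(c_0\mu/20)\|\hat x-x\|$.

*Conclusion in both cases.* Flipping one sign changes $\Sigma_x$ by at most $4/\sqrt k$ in Frobenius norm. For covariances $V,V'\succeq I$, the Kullback–Leibler divergence between the centered Gaussians is at most its symmetrized version,
$$\tfrac12\operatorname{tr}\big((V'^{-1}-V^{-1})(V-V')\big)\le\tfrac12\|V-V'\|_F^2.$$
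The divergence between neighboring data laws is therefore at most $8\ell\kappa^2/k\le8c_1^2$. For small $c_1$, Pinsker's inequality shows that (A) applies.

On $\mathcal E$ we also have $\|[A,b]\|\le2\mu/c_0\le1/2$ for small $c_1$, so the law of $B_t$ belongs to $\mathcal G_{m,d}$. With probability at least $1/10-1/100$, the event $\mathcal E$ occurs and $\mathcal L(\hat\theta)\gtrsim\mu$. This proves (5).

**Proof of (6).** Now let $k=(m\vee d)\wedge n$ and $\mu=c\sqrt{k/n}$. Let $a,y$ be independent $N(0,I_k/(64n))$ vectors. Each is distributed as the average of $n$ independent $N(0,I_k/64)$ vectors. For small $c$, with probability at least $1/2$, the three norms $\|a\|,\|y\|,\|a+y\|$ all lie in $[\mu,1/2]$. Call this event $\mathcal E'$.

If $m\ge d$, give the estimator the one-column system $(\hat A,\hat b)=(a+y,a-y)$. This input has two readings:

- Conditionally on $a$, it is a sample average for the system $(a,a)$, whose defect is $\|a\||\theta_1-1|$.
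- Conditionally on $y$, it is a sample average for the system $(y,-y)$, whose defect is $\|y\||\theta_1+1|$.

On $\mathcal E'$, the two defects sum to at least $2\mu$.

If $m<d$, give the estimator the one-row system $(\hat A,\hat b)=((a+y)^\top,\mu)$. Conditionally on $a$, on $y$, or on $a+y$, this is a sample average for $(a^\top,\mu)$, for $(y^\top,\mu)$, or for the noiseless system $((a+y)^\top,\mu)$. For every $\theta$,
$$|a^\top\theta-\mu|+|y^\top\theta-\mu|+|(a+y)^\top\theta-\mu|\ge\mu.$$

In each reading, the law belongs to $\mathcal G_{m,d}$ and has $L^*=0$ whenever the conditioning vector has norm in $[\mu,1/2]$. Summing over the readings gives $3\sup\mathcal R(\hat\theta)\ge\mu\,\mathbb P(\mathcal E')$. $\square$

### D. Upper bounds of Section 4

**Proof of Lemma 4.1.** The hypotheses give
$$v_{\rm row}\le10,\qquad v_{\rm col}\le10m,\qquad v_{\rm loc}\le10\vee10\operatorname{tr}\Pi_L.$$
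By Cauchy–Schwarz, the $j$th column $\mathbb E[\psi_t\chi_{t,j}]$ of $A$ has squared norm at most $2\mathbb E\chi_{t,j}^2$. Hence $\|A\|_F^2\le10$ and $\operatorname{tr}\Pi_L\le d\wedge(10/\varrho^2)$. For the stated $\varrho$ this is at most $d\wedge\sqrt n$, and Assumption 3.1 follows. $\square$

**Known covariance.** Take $\psi_t=C^{-1/2}\phi_t$ and $\chi_t=(\phi_t-\gamma\phi_t',R_t)$. Lemma 4.1 with $m=d$ and Theorem 3.3 give the upper bound of Theorem 4.2.

**Unknown covariance.** Here $n$ denotes the batch size. If $d>n$, then $n\tau<1$ and the bound of Theorem 4.3 is trivial. So assume $d\le n$. The $\varrho$ of Lemma 4.1 then satisfies $\varrho\lesssim\sqrt{d/n}\wedge n^{-1/4}$.

Let $\Gamma=C^{-1/2}\hat CC^{-1/2}$. This is an average of $n$ independent positive semidefinite matrices with mean $I$ and norm at most $1/\tau$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), the event
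$$\tfrac12I\preceq\Gamma\preceq\tfrac43I$$
fails with probability at most $2de^{-n\tau/27}$. Condition on a fourth batch for which it holds, and put $W=\Gamma^{-1}$. Lemma 4.1 applies to $\psi_t=\hat C^{-1/2}\phi_t$.

Let $\theta^*$ attain $L^*$, and set
$$r=C^{-1/2}(A\theta^*-b),\qquad y=C^{-1/2}A(\hat\theta-\theta^*).$$
For the system weighted by $\hat C^{-1}$, inequality (4) at $\theta^*$ gives
$$(r+y)^\top W(r+y)+\tfrac12y^\top Wy\le\big(\sqrt{r^\top Wr}+2\zeta\varrho\big)^2.$$
Since $\frac34I\preceq W\preceq2I$, it follows that
$$2r^\top Wy+\tfrac98\|y\|^2\le6\zeta\varrho L^*+4\zeta^2\varrho^2.$$
Therefore
$$\begin{aligned}\mathcal L^2(\hat\theta)=\|r+y\|^2&\le(L^*+3\zeta\varrho)^2+2\|(I-W)r\|\|y\|-\tfrac18\|y\|^2\\&\le(L^*+3\zeta\varrho)^2+32\|(\Gamma-I)r\|^2,\end{aligned}$$
where the last step uses $I-W=W(\Gamma-I)$. Taking square roots,
$$\mathcal L(\hat\theta)\le L^*+3\zeta\varrho+16\|(\Gamma-I)r\|^2/L^*,$$
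with the last term absent if $L^*=0$. Finally, without conditioning,
$$\mathbb E\|(\Gamma-I)r\|^2\le\frac1n\mathbb E\big[\|C^{-1/2}\phi_t\|^2(r^\top C^{-1/2}\phi_t)^2\big]\le\frac{(L^*)^2}{n\tau}.$$
Taking expectations and adding the failure probability completes the proof. $\square$

### E. Lower bounds of Section 4

We specify finitely supported laws for the triple $(\phi,\phi',R)$. Each arises from an off-policy problem in which the start states and the successor states are distinct. Let $e_1,\dots,e_d$ be the standard basis, and let $J_j$ denote the triple $(\gamma e_j,e_j,0)$. Its temporal-difference error $R+(\gamma\phi'-\phi)^\top\theta$ vanishes for every $\theta$. So it contributes to $C$, but not to $A$ or $b$. In all three constructions $C$ is diagonal.

**(i) The term $\sqrt{d/n}\wedge n^{-1/4}$.** Let $k=d\wedge\lfloor\sqrt n\rfloor$ and $\mu=c\sqrt{k/n}$, and let $x$ be uniform on $\{\pm1\}^k$. For each $j\le k$, put mass $1/(2k)$ on $(e_j,0,R)$, where $R=\pm1$ has mean $\mu x_j$. Spread the remaining mass evenly over the $J_j$ with $j>k$, or put it on $(0,0,0)$ if $k=d$.

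The matrix $C$ does not depend on $x$, and $C\succeq\gamma^2I/(2d)$. The loss is
$$\mathcal L^2(\theta)=\frac1{2k}\sum_{j\le k}(\theta_j-\mu x_j)^2.$$
We have $L^*=0$, because $\mu\sqrt k\le1$. Flipping one sign gives a divergence $\lesssim n\mu^2/k=c^2$. By (A), applied to $x/\sqrt k$, the worst-case risk is $\gtrsim\mu$. This bound applies to both theorems.

**(ii) The term $1\wedge d^{1/4}/\sqrt n$.** For $d\le2n$ this follows from (i). Otherwise let $k=d-1\ge2n$ and $\mu=c(1\wedge k^{1/4}/\sqrt n)$. Let $x\in\{\pm1\}^k$ and $\omega\in\{\pm1\}$ be uniform and independent.

Put mass $1/2$ on $J_d$. For each $j\le k$, put mass $1/(2k)$ on $(e_j,Se_d,\gamma U)$, where the signs $U,S$ have the joint law
$$\mathbb P(U=u,S=s)=\tfrac14\big(1+\mu x_j(\omega u+s)\big).$$
The matrix $C$ does not depend on $(x,\omega)$, and
$$\mathcal L^2(\theta)=\frac1{2k}\sum_{j\le k}\big(\gamma\mu x_j(\omega+\theta_d)-\theta_j\big)^2.$$
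This vanishes at $\theta=-\omega e_d$, so $L^*=0$.

Let $Q_\omega$ be the law of the sample averaged over $x$, and let $Q_0$ be its law when $\mu=0$. With $x'$ an independent copy of $x$,
$$1+\chi^2(Q_\omega\,\|\,Q_0)=\mathbb E\big(1+\mu^2x^\top x'/k\big)^n\le\exp\big(n^2\mu^4/(2k)\big).$$
For small $c$, the laws $Q_1$ and $Q_{-1}$ are thus within $1/5$ in total variation. Hence $|\omega+\hat\theta_d|\ge1$ with probability at least $2/5$.

At least $k/2$ indices do not appear in the sample. Given the sample and $\omega$, their signs $x_j$ are still uniform. When $|\omega+\hat\theta_d|\ge1$, each such index has a summand of at least $\gamma^2\mu^2$ with conditional probability at least $1/2$. If $V$ counts these summands, then $1\wedge\mathcal L(\hat\theta)\ge\gamma\mu V/(2k)$. The worst-case risk is therefore at least $\gamma\mu/20$. Together with (i), this proves Theorem 4.2.

**(iii) The term $1\wedge1/(n\tau)$.** Let $p=\tau/\gamma^2\le1/(16d)$ and $\rho=c(1\wedge(np)^{-1/2})$. For $\iota\in\{0,\rho\}$, assign

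- mass $1/4$ to $\big(\tfrac{\gamma\sqrt p}2e_1,\ \tfrac{\sqrt p}2e_1+\tfrac12e_2,\ \tfrac\gamma2\big)$;
- mass $1/4$ to $\big(\tfrac\gamma2e_2,\ e_2,\ -\tfrac\gamma2\big)$;
- mass $p(1+\iota)$ to $J_1$, and mass $p$ to each $J_j$ with $j\ge3$;
- the remaining mass, which is at least $1/4$, to $(0,0,0)$.

Then $C_{11}=\tau(17/16+\iota)$, $C_{22}=\gamma^2/16$ and $C\succeq\tau I$. Direct computation gives
$$\mathcal L^2(\theta)=\frac{\gamma^2}{16}\left[\frac{(1+\theta_2)^2}{17+16\iota}+(1-\theta_2)^2\right].$$
This is minimized at $\theta_2=t_\iota\doteq(8+8\iota)/(9+8\iota)\in(0,1)$. We have
$$|t_\rho-t_0|\ge\frac\rho{37},\qquad L^*\le\frac\gamma4,\qquad \mathcal L^2(\theta)\ge(L^*)^2+\frac{\gamma^2}{16}(\theta_2-t_\iota)^2.$$
So every $\theta$ has excess loss $\gtrsim\gamma\rho^2$ under at least one of the two laws.

The $\chi^2$-divergence between the two laws is at most $2p\rho^2$ per observation. For small $c$, the laws of the sample are therefore within $1/5$ in total variation. Hence the worst-case risk is $\gtrsim\gamma\rho^2$. Together with (i), this proves Theorem 4.3. $\square$
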